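# Pricing Attacks Nat-by-Nat: How Much of the Data Processing Inequality Survives Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluation without ground truth scores two agents by the dependence between their reports, and relies on the data processing inequality (DPI) to rule out gaming. On unbounded report spaces, no nontrivial payment computed from a fixed number of tasks satisfies the DPI exactly. We determine how close one can come, for $N$ i.i.d. tasks, finitely supported report laws, and a known library of attacks.

Let $\Phi$ be any score that satisfies the DPI. Let $\kappa(\Phi)$ be the least $\kappa$ for which $\kappa I-\Phi$ also satisfies it, where $I$ is Shannon mutual information. If $\kappa(\Phi)$ is finite, an asymptotically truthful mechanism with limiting payment $\Phi$ lets an attack of description length $\ell$ gain at most $(\kappa(\Phi)\ell+o(1))/N$, uniformly over laws. No such mechanism with subexponential payments achieves a smaller constant, even if the only two attacks keep one half of a report.

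The constant is $1$ for Shannon information, $1/2$ for Jensen–Shannon information, and infinite for total variation. For attacks that act on each task separately, we also give distribution-free certificates from black-box critics, and the exact asymptotic trade-off between overpayment and gaming for total variation. Our mechanisms are not efficient, and we prove that a black-box overseer needs exponentially many critic calls to reach gain $O(1/N)$.

## 1 Introduction

How much can an AI agent earn by rewriting its answers, if rewriting adds no information? Information-based evaluation is designed so that the answer is nothing. An overseer scores two agents by a mutual information between their responses, and post-processing cannot raise that score.

The overseer, however, sees only $N$ pairs of responses and must pay an estimate. Post-processing can raise an estimate, by exposing dependence that the estimator missed or by supplying noise that it overfits. Kong (2026) proved that this is unavoidable: when alphabets are unrestricted, an expected payment that satisfies the DPI exactly is constant. So the designer must ask which scores can be estimated with the least incentive to game.

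Robertson and Koyejo (2026) approach the choice of score through distribution-free certification. They bound how much $f$-mutual information $N$ samples can certify, and on this basis they favor bounded scores, especially total variation mutual information (TVD-MI). Their incentive argument applies to the population score. We keep their distribution-free viewpoint and study the incentive created by the payment itself.

**Our Results.** Throughout, tasks are i.i.d., laws have finite support of arbitrary size, and payments are bounded by $e^{o(N)}$. The overseer knows a countable library of attacks and can simulate them.

1. **One constant governs every score.** Among asymptotically truthful mechanisms that pay $\Phi$ in the limit, the optimal gain against a worst-case library of $m\ge2$ attacks is
$$
\big(\kappa(\Phi)+o(1)\big)\,\frac{\ln m}{N}.
$$
If $\kappa(\Phi)=\infty$, gain $O(1/N)$ is impossible. The upper bound needs no learnability assumption and covers attacks that read all $N$ tasks at once (Theorem 3.3).

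2. **Curvature determines the constant.** For $f$-mutual information, $\kappa$ is the least number for which $\kappa t\ln t-f(t)$ is convex. Boundedness of the score is neither necessary nor sufficient for $\kappa<\infty$ (Theorem 4.1).

3. **Certification does not raise the constant.** Against attacks that act task by task, every $f$-mutual information with finite $\kappa$ can be paid at the optimal constant by a distribution-free lower confidence bound (Theorem 3.4 and Corollary 3.5).

4. **Total variation has an exact trade-off.** For task-by-task attacks and a worst-case critic, we find the optimal asymptotic gain when the overseer may overpay by $\eta$. For small fixed $\eta$ it is about $\ln m/(8\eta N)$ (Theorem 4.2).

**Roadmap.** Section 2 reviews earlier work. Section 3 gives the model and the main theorems. Section 4 applies them to particular scores. Section 5 discusses limitations, including computation. Appendix A contains the proofs.

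## 2 Background and Related Work

**Peer Prediction with Finitely Many Tasks.** Kong and Schoenebeck (2019) derive truthfulness from the DPI when the joint law of the reports is available. With finitely many tasks, Shnayder et al. (2016) obtain approximate truthfulness on a fixed alphabet. The closest positive result is due to Schoenebeck and Yu (2021). Their variational mechanism handles general signal spaces, and its incentive error is controlled by the error in learning an ideal critic for the prior. Our bound holds even when that critic cannot be learned from $N$ tasks. In exchange, it depends on the attack.

**Exact Data Processing.** Kong (2020) achieves exact truthfulness on a fixed alphabet with a determinant score, and Frongillo (2026) studies that mechanism under strategies that couple tasks. Aznag et al. (2026) and Kong (2026) show how restrictive exact unbiased estimation is. Robertson (2026) obtains unbiased Shannon and Pearson scores in a different model, with an unbounded random number of replications of one worker.

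**Conservation of Information.** Levin (1974, 1984) showed that processing raises algorithmic mutual information by at most the description length of the processing, up to a constant. His device, a mixture that dominates its own processed versions, is the model for our mechanism. Xu et al. (2020) emphasize that processing can increase the information usable by a restricted observer. We determine which statistical scores admit a conservation law of Levin's kind, and with what constant.

**Borrowed Techniques.** We use variational bounds for $f$-divergences (Nguyen et al., 2010) and Gibbs posteriors (Catoni, 2007). The lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993). The certificate uses decorrelation by conditioning (Montanari, 2008; Raghavendra and Tan, 2012). Comparing divergences through their generators is classical (see Sason and Verdú, 2016).

**What is new here?** To our knowledge, the characterization by $\kappa(\Phi)$, its matching bounds, and the trade-off for total variation are new. So is the inequality behind the certificate: $I_f+\kappa H$ is concave in the joint law when $0\le tf''(t)\le\kappa$, where $H$ is joint entropy.

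## 3 Theoretical Framework

### 3.1 Scores, Attacks and Mechanisms

Logarithms are natural. Reports lie in the set $\mathcal Z$ of finite binary strings, and tuples are encoded as strings. A *law* is a finitely supported distribution $P$ on $\mathcal Z\times\mathcal Z$. A *channel* maps each string to a finitely supported distribution on strings.

Write $Q\preceq P$ if $Q$ arises from $P$ by applying a channel to each coordinate, with independent randomness. A *score* is a real function $\Phi$ on laws. It is *monotone*, or satisfies the DPI, if $Q\preceq P$ implies $\Phi(Q)\le\Phi(P)$.

For continuous convex $f:[0,\infty)\to\mathbb R$, the score
$$
I_f(P)=\sum_{x,y}P_X(x)P_Y(y)\,f\!\left(\frac{P(x,y)}{P_X(x)P_Y(y)}\right)
$$
is monotone. The sum runs over the supports of the marginals, and we do not require $f(1)=0$. The choices $t\ln t$ and $(t-1)_+$ give Shannon information $I$ and TVD-MI $I_{\rm TV}$.

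**Attacks.** An *attack* $a$ specifies, for each $N$ and each agent, a kernel from $\mathcal Z^N$ to finitely supported distributions on $\mathcal Z^N$. The two kernels use independent randomness and commute with permutations of the tasks. The overseer can enforce this symmetry by showing each agent the tasks in a separate secret random order. An attack is *itemwise* if each agent applies one channel independently to every task.

A *library* is a countable set of attacks with description lengths $\ell(a)$ satisfying $\sum_a e^{-\ell(a)}\le1$. One example is a list of $m$ attacks with $\ell=\ln m$. Another is the set of all rewriting prompts for a fixed language model, under a prefix code.

**Mechanisms.** A *mechanism* is a sequence of payments $B_N:(\mathcal Z\times\mathcal Z)^N\to\mathbb R$ with $\|B_N\|_\infty\le e^{o(N)}$. For a sample $S\sim P^N$, write
$$
\bar B_N(P)=\mathbb E B_N(S),\qquad \bar B_N(aP)=\mathbb E B_N(a(S)).
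$$

**Definition 3.1 (Paying a Score).** A mechanism *pays* $\Phi$ if, for every law $P$,
$$
\lim_{N}\bar B_N(P)=\Phi(P)\qquad\text{and}\qquad \limsup_N\ \sup_{Q\preceq P}\bar B_N(Q)\le\Phi(P). \tag{1}
$$
The *gain* of an attack is $G_N(a)=\sup_P\,[\bar B_N(aP)-\bar B_N(P)]$.

The second condition in (1) is asymptotic truthfulness at each fixed prior. For instance, it prevents uninformed agents from earning a reward with long random reports. Only monotone scores can be paid. The gain measures truthfulness uniformly over priors.

**Definition 3.2 (Price).** The *price* of a monotone score is
$$
\kappa(\Phi)=\inf\{\kappa\ge0:\ \kappa I-\Phi\text{ is monotone}\},\qquad \inf\emptyset=\infty .
$$

A finite infimum is attained, and only constant scores have price zero. The price is the most score that post-processing can remove per nat of Shannon information that it removes.

### 3.2 An Overseer Who Simulates the Attacks

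Fix a library and $\kappa>0$. A *word* $w=(a_1,\dots,a_k)$, with $k\ge0$, applies $a_1$, then $a_2$, and so on. Give it the weight
$$
\pi(w)=\frac1{N+1}\Big(\frac N{N+1}\Big)^{k}\prod_{i=1}^k e^{-\ell(a_i)} .
$$
These weights sum to at most one. The *soft closure* of a bounded statistic $h$ is
$$
B_N(s)=\frac\kappa N\ln\sum_w\pi(w)\,\mathbb E\exp\!\Big(\frac N\kappa\,h(w(s))\Big), \tag{2}
$$
where the expectation is over the simulated attacks.

By the Gibbs variational principle, (2) is the best payoff of a strategic overseer who searches over rewritings of the sample and is charged $\kappa/N$ per nat of selection. An agent who attacks first only saves the overseer part of this charge. Indeed, Lemma A.1 shows that for every sample $s$ and every attack $a$ in the library,
$$
\mathbb E B_N(a(s))\le B_N(s)+\frac\kappa N\Big(\ell(a)+\frac1N\Big). \tag{3}
$$

A smaller charge gives a smaller gain. If the charge is too small, however, the search finds dependence that is not there. The next theorem locates the threshold and shows that no other design improves on it.

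### 3.3 The Statistical Limit of Gaming-Resistance

For $m\ge2$, the *cut* $c_j$ splits each report of one agent into $m$ blocks of equal length and keeps block $j$. Reports whose length is not divisible by $m$ are unchanged. Each agent has a cut library $\{c_1,\dots,c_m\}$, with $\ell=\ln m$.

**Theorem 3.3 (Optimal Gain).** *Let $\Phi$ be a monotone score.*

*(a) Suppose that $\kappa(\Phi)\le\kappa$ and $0<\kappa<\infty$. For every library there is a mechanism that pays $\Phi$, has $\|B_N\|_\infty=O(\ln N)$, and satisfies (3) for every $N$. Moreover, for each $P$,*
$$
\limsup_N\ \sup_c\bar B_N(cP)\le\Phi(P),
$$
*where $c$ ranges over all attacks, inside or outside the library.*

*(b) Fix $m\ge2$. For the cut library of one of the agents, determined by $\Phi$, every mechanism that pays $\Phi$ has*
$$
\liminf_{N}\ N\max_jG_N(c_j)\ \ge\ \kappa(\Phi)\ln m .
$$

*Hence, for $0<\kappa<\infty$, the score $\Phi$ can be paid against every library with $\limsup_N NG_N(a)\le\kappa\ell(a)$ for all its attacks if and only if $\kappa I-\Phi$ is monotone.*

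*Proof sketch.* For (a), take the soft closure of a plug-in estimate of $\Phi$. Local processing produces $\Delta$ nats of spurious empirical Shannon information with probability at most about $e^{-N\Delta}$. Finding such an outcome therefore costs the overseer at least about $\kappa\Delta$. Since $\kappa I-\Phi$ is monotone, it raises the score by at most $\kappa\Delta$.

For (b), take $Q\preceq P$ with $I(P)-I(Q)=\Delta$. Hide the informative report among slightly more than $e^{N\Delta}$ decoys generated from $Q$. The mechanism cannot detect it, so it pays at most about $\Phi(Q)$. About $N\Delta/\ln m$ cuts isolate the report and raise the payment to $\Phi(P)$. One of these cuts gains at least the average. ∎

The definitions of payment and gain do not mention Shannon information. Theorem 3.3 nevertheless singles it out: among scores that vanish at independence and can be paid at price one, $I$ is the largest at every law.

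### 3.4 Certificates from Black-Box Critics

The convergence in (1) may be slow at a particular law. An overseer with a pretrained critic wants a payment that is useful at the given $N$ and is a valid certificate under every law.

An *$f$-critic* is a pair of bounded functions $u,v:\mathcal Z^2\to\mathbb R$ with $tu-v\le f(t)$ pointwise for all $t\ge0$. Its value and empirical value are
$$
V(P)=\mathbb E_Pu-\mathbb E_{P_X\otimes P_Y}v,\qquad
\widehat V(s)=\frac1N\sum_iu(x_i,y_i)-\frac1{N(N-1)}\sum_{i\ne j}v(x_i,y_j).
$$
Then $\mathbb E\widehat V=V(P)\le I_f(P)$.

A same-source classifier $r:\mathcal Z^2\to[0,1]$ gives the total variation critic $u=v=r$. Its value $V_r$ is the statistic $\mathrm{TPR}+\mathrm{TNR}-1$ of Robertson and Koyejo (2026).

**Theorem 3.4 (Distribution-Free Guarantee).** *Let $N\ge2$ and $\kappa>0$. Suppose that $f$ and $\kappa t\ln t-f(t)$ are continuous and convex on $[0,\infty)$. Take a library of itemwise attacks and a nonempty countable family of $f$-critics $(u_g,v_g)$, with lengths satisfying $\sum_ge^{-\ell(g)}\le1$. Assume that all $u_g$ take values in one interval of length $b>0$, and likewise all $v_g$. Let $B_N$ be the soft closure of*
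$$
h(s)=\frac\kappa N\ln\sum_ge^{-\ell(g)+N\widehat V_g(s)/\kappa}.
$$
*Then (3) holds, and for every law $P$ and every $g$,*
$$
V_g(P)-\frac{\kappa\,(\ell(g)+\ln(N+1))}{N}\ \le\ \bar B_N(P)\ \le\ I_f(P)+\frac bN+\frac{b^2(1+\ln N)}{2\kappa N}. \tag{4}
$$
*Also, $B_N(S)\le\bar B_N(P)+3b\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.*

The upper bound in (4) does not depend on the alphabet, the library, or the number of critics.

*Proof sketch.* The overseer's search tilts the law of the processed sample. Concavity of $I_f+\kappa H$ shows that, on average, a tilt creates no more $f$-information than it costs. The tilt can also correlate different tasks and so bias the shuffled pairs. We reveal the tasks one at a time and charge these correlations to increments of relative entropy. ∎

**Corollary 3.5.** *Let $f$ and $\kappa$ be as in Theorem 3.4. For every itemwise library and every $\delta\in(0,1)$, some mechanism pays $I_f$, satisfies (3), and has $\Pr[B_N(S)\le I_f(P)]\ge1-\delta$ for all laws $P$ and all $N\ge2$.*

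This is consistent with the certification ceilings of McAllester and Stratos (2020) and Robertson and Koyejo (2026), because convergence from below need not be uniform in $P$.

## 4 Findings

### 4.1 Curvature Determines the Price

**Theorem 4.1.** *For continuous convex $f:[0,\infty)\to\mathbb R$,*
$$
\kappa(I_f)=\inf\{\kappa\ge0:\ \kappa t\ln t-f(t)\text{ is convex}\}.
$$
*If $f$ is $C^2$ on $(0,\infty)$, this equals $\sup_{t>0}tf''(t)$. Moreover, $\kappa(\gamma\circ I_{\rm TV})=\infty$ for every nonconstant nondecreasing $\gamma:[0,1)\to\mathbb R$.*

| Score | $f(t)$ | Bounded score | Price |
|---|---|---|---|
| Shannon | $t\ln t$ | No | $1$ |
| Jensen–Shannon | $\frac12\big[t\ln t-(1+t)\ln\frac{1+t}2\big]$ | Yes | $1/2$ |
| Triangular | $\frac{(t-1)^2}{2(t+1)}$ | Yes | $16/27$ |
| Squared Hellinger | $\frac12(\sqrt t-1)^2$ | Yes | $\infty$ |
| Pearson | $(t-1)^2$ | No | $\infty$ |
| Total variation | $(t-1)_+$ | Yes | $\infty$ |

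### 4.2 Total Variation Trades Overpayment for Gaming

TVD-MI admits gain $O(1/N)$ if the overseer accepts a fixed overpayment. For $\kappa>0$, put
$$
t_0=\frac{1/\kappa}{e^{1/\kappa}-1},\qquad \eta(\kappa)=\kappa\,(t_0-1-\ln t_0).
$$
As $\kappa\to\infty$, we have $\eta(\kappa)\sim1/(8\kappa)$.

**Theorem 4.2 (Trade-off for TVD-MI).** *(a) For every $\kappa>0$, classifier $r:\mathcal Z^2\to[0,1]$ and itemwise library, the soft closure of $\widehat V_r$ satisfies (3). For all $P$ and $N\ge2$,*
$$
V_r(P)-\frac{\kappa\ln(N+1)}N\le\bar B_N(P)\le I_{\rm TV}(P)+\eta(\kappa)+\frac1N+\frac{1+\ln N}{2\kappa N}.
$$

*There is a single $\{0,1\}$-valued classifier $r$ for which the following hold, with the first agent's cut library and any fixed $m\ge2$.*

*(b) Suppose that a mechanism has $\liminf_N\bar B_N(P)\ge V_r(P)$ for every $P$, and $\limsup_N\sup_R\bar B_N(R)\le\eta(\kappa)$, where $R$ ranges over product laws. Then*
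$$
\liminf_NN\max_jG_N(c_j)\ge\kappa\ln m .
$$

*(c) Suppose that payments are polynomially bounded, that $\bar B_N\ge V_r-\varepsilon_N$ on all laws, that $\bar B_N\le\varepsilon_N$ on product laws, and that $\max_jG_N(c_j)\le\varepsilon_N$. Then $\varepsilon_N=\Omega\big((N\ln N)^{-1/2}\big)$.*

Consider the largest of three errors: underpayment relative to one fixed critic, overpayment relative to the score, and gain from a finite itemwise library. For $f$-mutual information of finite price, Theorem 3.4 makes this error $O(\ln N/N)$. For TVD-MI with polynomially bounded payments, the best worst-case order is $N^{-1/2}$ up to logarithmic factors. This follows from (c), and from (a) with $\kappa=\sqrt N$.

## 5 Discussion

Certification and gaming-resistance place different demands on a score. The certification ceiling depends on the growth of $f$ at large likelihood ratios. The price depends on its curvature at all ratios.

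Total variation has a kink at ratio one. A weak correlation $\alpha$ earns a score of order $\alpha$ but carries only order $\alpha^2$ nats, so it can be hidden where a short attack will uncover it. Jensen–Shannon information is bounded and has finite price, so it meets both demands. These are worst-case statements, and they do not contradict the experiments of Robertson and Koyejo (2026).

### 5.1 Limitations and Future Directions

**Computation.** The sum in (2) ranges over all words, and we give no efficient way to evaluate it. For black-box critics, a gain of order $1/N$ requires $e^{\Omega(N)}$ calls.

**Proposition 5.1.** *Suppose that a possibly randomized algorithm computes a payment in $[-1,1]$ from the sample and at most $T\ge1$ adaptive calls to $r:\mathcal Z^2\to\{0,1\}$. Suppose that for every $r$ it has $\bar B_N\ge V_r-1/4$ on all laws and $\bar B_N\le1/4$ on product laws. Then, for the first agent's cuts with $m=2$,*
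$$
\sup_r\max_jG_N(c_j)\ge\frac1{4\lceil\log_2(8T)\rceil}.
$$

It remains open which structured libraries admit efficient mechanisms.

**The library.** Bound (3) is informative when $\ell(a)$ is small compared with $N/\kappa$. We prove the distribution-free certificate only for itemwise libraries.

**The hard laws.** The cuts in our lower bound delete only decoys. They force the mechanism to pay different amounts for equally informative reports. Those reports are exponentially long, although Remark A.3 reduces their length to $O(N)$ for continuous scores, using two other attacks.

**Shared signals.** Agents who share a fresh tag on each task create real dependence. We do not distinguish such dependence from useful information.

## 6 Conclusions

For a monotone score $\Phi$, the finite-sample incentive to game is governed by a second data processing inequality, the one for $\kappa I-\Phi$. The least valid $\kappa$, divided by $N$, is the asymptotically optimal worst-case gain per nat of attack description. An overseer who simulates the attacks and pays for the search attains it. For smooth $f$-mutual information, a designer can read this constant from $tf''(t)$ before collecting any data.

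## A Proofs

Write $D(\cdot\|\cdot)$ for relative entropy. We use the following standard facts (Cover and Thomas, 2006; Boucheron et al., 2013).

- **Change of measure.** For $W>0$, $\mathbb E_\mu\ln W\le D(\mu\|\rho)+\ln\mathbb E_\rho W$.
- **Types.** Sequences of length $N$ over $k$ letters have at most $(N+1)^k$ types. The class of a type $\tau$ has size between $(N+1)^{-k}e^{NH(\tau)}$ and $e^{NH(\tau)}$.
- **Pinsker.** Total variation distance is at most $\sqrt{D/2}$.
- **Bounded differences.** Suppose that changing one of $N$ independent inputs changes a function by at most $c$. Then it exceeds its mean by $x$ with probability at most $e^{-2x^2/(Nc^2)}$.

### A.1 The Soft Closure

**Lemma A.1.** *The soft closure satisfies (3), and*
$$
h(s)-\frac{\kappa\ln(N+1)}N\le B_N(s)\le\sup h .
$$

*Proof.* Let $\Xi(s)$ be the sum in (2). The empty word gives the lower bound, and $\sum_w\pi(w)\le1$ gives the upper bound. Keeping only the words that begin with $a$ gives
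$$
\Xi(s)\ge\frac N{N+1}\,e^{-\ell(a)}\,\mathbb E\,\Xi(a(s)).
$$
Take logarithms, apply Jensen's inequality, and use $\ln(1+1/N)\le1/N$. ∎

### A.2 Proof of Theorem 3.3(a)

The hypothesis says that
$$
0\le\Phi(P)-\Phi(Q)\le\kappa\,(I(P)-I(Q))\qquad\text{whenever }Q\preceq P. \tag{5}
$$
Every product law lies below every law. So $\Phi$ has a common value $\Phi_0$ on product laws, and $\Phi_0\le\Phi\le\Phi_0+\kappa I$.

**Continuity.** Let $P'\to P$ on a fixed finite alphabet. Couple $(X,Y)\sim P$ and $(X',Y')\sim P'$ so that they agree with probability tending to one. Let $R$ be the law of $((X,X'),(Y,Y'))$. Then $P,P'\preceq R$, and both $I(R)$ and $I(P')$ tend to $I(P)$. Applying (5) twice gives $\Phi(P')\to\Phi(P)$.

**The mechanism.** Enumerate $\mathcal Z=\{z_1,z_2,\dots\}$. Put $K=\lceil N^{1/4}\rceil$ and $[z_j]=z_{\min(j,K)}$. Let $h(s)$ be the value of $\Phi$ at the empirical law of the pairs $([x_i],[y_i])$, and let $B_N$ be its soft closure.

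Since $\Phi_0\le h\le\Phi_0+\kappa\ln K$, Lemma A.1 gives (3) and $\|B_N\|_\infty=O(\ln N)$.

Fix $P$, and let $\widehat P$ be the empirical law of $S\sim P^N$. For large $N$ we have $h(S)=\Phi(\widehat P)$. Lemma A.1 and continuity give $\liminf_N\bar B_N(P)\ge\Phi(P)$.

**The upper bound.** Let $c$ be any attack. For a word $w$, write $w(c(S))=((A_i,A_i'))_{i\le N}$. Let $\widehat T$ be the empirical law of the pairs
$$
\big((X_i,[A_i]),\,(Y_i,[A_i'])\big).
$$
Both $\widehat P$ and the empirical law of $([A_i],[A_i'])$ lie below $\widehat T$. By (5),
$$
h(w(c(S)))\le\Phi(\widehat T)\le\Phi(\widehat P)-\kappa I(\widehat P)+\kappa I(\widehat T).
$$
Put $W(S)=\sum_w\pi(w)\,\mathbb E[e^{NI(\widehat T)}\mid S]$. Jensen's inequality over the randomness of $c$, followed by change of measure, gives
$$
\bar B_N(cP)\le\mathbb E\big[\Phi(\widehat P)-\kappa I(\widehat P)\big]+\kappa I(P)+\frac\kappa N\ln\mathbb E_{(P_X\otimes P_Y)^N}W. \tag{6}
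$$

Now fix $w$ and draw $S$ from $(P_X\otimes P_Y)^N$. The sequences $(X_i,[A_i])_i$ and $(Y_i,[A_i'])_i$ are independent. Each is exchangeable, because all the kernels commute with permutations. Each uses at most $k=dK$ letters, where $d$ bounds the sizes of the marginal supports of $P$.

Given their types $\tau_1$ and $\tau_2$, the two sequences are therefore independent and uniform on their type classes. A joint type $\tau$ with these marginals has conditional probability at most
$$
(N+1)^{2k}e^{N(H(\tau)-H(\tau_1)-H(\tau_2))}=(N+1)^{2k}e^{-NI(\tau)}.
$$
Summing over at most $(N+1)^{k^2}$ joint types gives $\mathbb Ee^{NI(\widehat T)}\le(N+1)^{3k^2}$.

The last term of (6) is thus at most $3\kappa d^2K^2\ln(N+1)/N$, which tends to zero uniformly in $c$. By continuity, the sum of the other terms tends to $\Phi(P)$. Since $c$ may be the identity or any itemwise attack, both conditions in (1) follow. ∎

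### A.3 Proof of Theorem 3.3(b)

We first show that decoys can hide the information that a channel removes.

Let $(X,Y)\sim P$. Let $A$ be the output of a channel applied to $X$, and let $Q$ be the law of $(A,Y)$. Put
$$
L(A,X,Y)=\frac{\Pr(X\mid A,Y)}{\Pr(X\mid A)},\qquad \Delta=\mathbb E\ln L=I(X;Y\mid A)=I(P)-I(Q).
$$
Let $\ln L$ lie almost surely in an interval of length $\omega>0$. Let $\widetilde P$ be the law of $((A,X),Y)$, with $(A,X)$ encoded in a field of fixed length.

**Lemma A.2 (Hiding).** *Let $\zeta>0$ and $n=\lceil N(\Delta+2\zeta)/\ln m\rceil$. There is a law $R\preceq Q$ such that, for every payment $B_N$ and the first agent's cuts,*
$$
\bar B_N(\widetilde P)-\bar B_N(R)\le n\max_jG_N(c_j)+\|B_N\|_\infty\Big(e^{-N\zeta/2}+2e^{-2N\zeta^2/\omega^2}\Big).
$$

*Proof.* Let $M=m^n$. To sample from $R$, draw $(A,Y)\sim Q$. Then draw $X^1,\dots,X^M$ independently from $\Pr(\cdot\mid A)$. The first report concatenates the fields $(A,X^1),\dots,(A,X^M)$, and the second report is $Y$. Thus $R\preceq Q$.

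Define $R_k$ in the same way, except that $X^k$ is drawn from $\Pr(\cdot\mid A,Y)$. A sequence of $n$ cuts isolates field $k$ and turns $R_k$ into $\widetilde P$. Telescoping gives
$$
\bar B_N(\widetilde P)\le\bar B_N(R_k)+n\max_jG_N(c_j). \tag{7}
$$

The density of $R_k^N$ with respect to $R^N$ is $\Lambda_k=\prod_{i\le N}L(A_i,X_i^k,Y_i)$. Under $R^N$, conditionally on $(A_i,Y_i)_{i\le N}$, the $\Lambda_k$ are identically distributed and pairwise independent, with mean one.

Split $\Lambda_k=\Lambda_k'+\Lambda_k''$, where $\Lambda_k'=\Lambda_k\mathbf 1\{\Lambda_k\le e^{N(\Delta+\zeta)}\}$. The conditional variance of $M^{-1}\sum_k\Lambda_k'$ is at most $e^{N(\Delta+\zeta)}/M\le e^{-N\zeta}$. By bounded differences,
$$
\mathbb E_{R^N}\Lambda_k''=R_k^N\big[\ln\Lambda_k>N(\Delta+\zeta)\big]\le e^{-2N\zeta^2/\omega^2}.
$$
Centering the two parts at their conditional means gives
$$
\mathbb E_{R^N}\Big|\frac1M\sum_k\Lambda_k-1\Big|\le e^{-N\zeta/2}+2e^{-2N\zeta^2/\omega^2}.
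$$
Averaging (7) over $k$ proves the lemma. ∎

If $A$ is constant and the values of $X$ have equal length, we may omit $A$ from the fields. Then $\widetilde P=P$, $\Delta=I(P)$, and $R$ is a product law.

*Proof of Theorem 3.3(b).* Gains of cuts are nonnegative, since cuts leave some laws unchanged. So assume that $\kappa(\Phi)>0$.

A two-sided post-processing is a composition of two one-sided ones. Hence $\kappa(\Phi)$ is the larger of the two constants defined by one-sided monotonicity. By symmetry, suppose that it is the first agent's constant.

For $0\le\kappa'<\kappa(\Phi)$, there are then $P$ and $Q$ as above with $\Phi(P)-\Phi(Q)>\kappa'\Delta$. Choose $\zeta>0$ with $\Phi(P)-\Phi(Q)>\kappa'(\Delta+2\zeta)$.

Each of $P$ and $\widetilde P$ lies below the other, so $\Phi(\widetilde P)=\Phi(P)$. By (1), the left side in Lemma A.2 has lower limit at least $\Phi(P)-\Phi(Q)$. The error term vanishes because $\|B_N\|_\infty\le e^{o(N)}$. Therefore
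$$
\liminf_NN\max_jG_N(c_j)\ge\frac{\Phi(P)-\Phi(Q)}{\Delta+2\zeta}\,\ln m>\kappa'\ln m .
$$
Let $\kappa'\uparrow\kappa(\Phi)$. ∎

**Remark A.3 (Short Reports).** Suppose that $\Phi$ is continuous on each finite alphabet. For each $\kappa'<\kappa(\Phi)$, the lower bound $\kappa'\ln2$ also holds for two fixed attacks on reports of $O(N)$ bits. The implied constant depends on $\Phi$ and $\kappa'$.

By continuity, take $P$ and the channel to be rational. There are then an integer $q$ and a function $\chi$ such that, given $A$, the variable $\chi(A,U)$ has law $\Pr(\cdot\mid A)$ when $U$ is independent and uniform on $\mathbb Z_q$.

Under $R$, let the first report be $(q,A,U_0,\dots,U_n)$, with the $U_i$ uniform and independent of each other and of $(A,Y)$. One attack deletes the last entry. The other adds it to $U_0$ and then deletes it. A word $k\in\{0,1\}^n$ leaves $U^k=U_0+\sum_ik_iU_i$, and these $2^n$ variables are uniform and pairwise independent.

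Give $R_k$ the density $L(A,\chi(A,U^k),Y)$ with respect to $R$. Word $k$ turns $R_k$ into a law that does not depend on $k$ or $n$, and that lies both above and below $P$. The two proofs above apply with this law in place of $\widetilde P$.

### A.4 Two Information Inequalities

In this subsection, $f$ and $\kappa t\ln t-f(t)$ are continuous and convex on $[0,\infty)$. In particular, $\kappa I-I_f$ is monotone.

**Lemma A.4 (Concavity).** *The function $\mu\mapsto I_f(\mu)+\kappa H(\mu)$ is concave on the joint laws over any pair of finite alphabets.*

*Proof.* Replace $f$ by $\mathbb E[f(\xi t)/\xi]$, where $\xi$ has a smooth density supported near $1$. This preserves both convexity assumptions and converges pointwise to $f$ as $\xi\to1$. So we may assume that $f$ is $C^2$ on $(0,\infty)$, with $0\le tf''(t)\le\kappa$.

Then $|f'(t)|\le|f'(1)|+\kappa|\ln t|$, so $tf'(t)\to0$ as $t\to0$. It follows that
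$$
tf'(t)-f(t)+f(0)=\int_0^tzf''(z)\,dz=t\,c(t),\qquad\text{with }0\le c(t)\le\kappa .
$$

Let $\mu$ have full support. Perturb it to $\mu(1+\epsilon\varphi)$, where $\mathbb E\varphi=0$ and expectations are under $\mu$. Put $\varphi_1=\mathbb E[\varphi\mid X]$ and $\varphi_2=\mathbb E[\varphi\mid Y]$.

In a given cell, write $p=\mu(x,y)$, $q=\mu_X(x)\mu_Y(y)$ and $t=p/q$. The perturbation multiplies $q$ by $(1+\epsilon\varphi_1)(1+\epsilon\varphi_2)$. So the second derivative of $qf(p/q)$ at $\epsilon=0$ is
$$
p\,tf''(t)(\varphi-\varphi_1-\varphi_2)^2+2q\,\big(f(t)-tf'(t)\big)\varphi_1\varphi_2 .
$$
Sum over the cells. Since $\sum q\varphi_1\varphi_2=0$, the term containing $f(0)$ drops out. Using $\mathbb E\varphi\varphi_i=\mathbb E\varphi_i^2$, we obtain
$$
\begin{aligned}
\frac{d^2I_f}{d\epsilon^2}\Big|_{\epsilon=0}
&\le\kappa\,\mathbb E(\varphi-\varphi_1-\varphi_2)^2-2\,\mathbb E[c(t)\varphi_1\varphi_2]\\
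&=\kappa\,\mathbb E\varphi^2-\kappa\,\mathbb E\varphi_1^2-\kappa\,\mathbb E\varphi_2^2+2\,\mathbb E[(\kappa-c(t))\varphi_1\varphi_2]\\
&\le\kappa\,\mathbb E\varphi^2 .
\end{aligned}
$$
The second derivative of $H$ is $-\mathbb E\varphi^2$. This proves concavity in the interior of the simplex.

For the boundary, note that $|f(t)|\le C(1+t+t\ln_+t)$ for some $C$, and that $t\le1/p$. Hence $|qf(t)|\le C(q+p+p\ln(1/p))$, which vanishes as either marginal probability tends to zero. So $I_f$ is continuous on the closed simplex, and concavity extends to it. ∎

**Lemma A.5 (Data Processing under a Tilt).** *Let $(\mu,\theta,\theta')$ be random, with countably many values. Here $\theta$ and $\theta'$ are channels, and $\mu$ is a law of $((X,A),(Y,A'))$. Let $\rho$ be the law of this tuple when $(X,Y)\sim P$ and the channels independently generate $A$ from $X$ and $A'$ from $Y$. If $\mu\ll\rho$ and $\mathbb E\mu_{XY}=P$, then*
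$$
\mathbb EI_f(\mu)\le I_f(P)+\kappa\,\mathbb ED(\mu\|\rho).
$$

*Proof.* Fix a realization and compute entropies under $\mu$. Entropy is at most cross-entropy, so
$$
\begin{aligned}
I(\mu)-I(\mu_{XY})&=H(A\mid X)+H(A'\mid Y)-H(A,A'\mid X,Y)\\
&\le-\mathbb E_\mu\ln\big[\theta(A\mid X)\,\theta'(A'\mid Y)\big]-H(A,A'\mid X,Y)\\
&=D(\mu\|\rho)-D(\mu_{XY}\|P).
\end{aligned}
$$
Since $\kappa I-I_f$ is monotone,
$$
I_f(\mu)\le I_f(\mu_{XY})+\kappa D(\mu\|\rho)-\kappa D(\mu_{XY}\|P).
$$
By Lemma A.4 and $\mathbb E\mu_{XY}=P$,
$$
\mathbb EI_f(\mu_{XY})\le I_f(P)+\kappa\big(H(P)-\mathbb EH(\mu_{XY})\big)=I_f(P)+\kappa\,\mathbb ED(\mu_{XY}\|P).
$$
Combining the last two displays proves the lemma. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Lemma A.1 gives (3) and the lower bound in (4).

Changing one task changes each $\widehat V_g$ by at most $3b/N$. Every word is itemwise, so its simulations can be coupled to agree on the unchanged tasks. Hence $B_N$ also changes by at most $3b/N$, and bounded differences gives the probability bound. It remains to prove the upper bound in (4).

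**The tilted law.** Normalize the weights $e^{-\ell(g)}\pi(w)$ to a distribution $\Pi$ on pairs $U=(g,w)$. This can only increase $B_N$. Let $Z_i=((X_i,A_i),(Y_i,A_i'))$ record task $i$ before and after $w$. Under the reference law, $U\sim\Pi$, and given $U$ the $Z_i$ are i.i.d. with a law $\rho_U$ of the form in Lemma A.5.

Define a law $\nu$ as follows. Draw $S\sim P^N$. Then reweight the reference conditional law of $(U,w(S))$ given $S$ by $\exp(N\widehat V_g(w(S))/\kappa)$, and normalize.

Under $\nu$, the sample still has law $P^N$, and the $Z_i$ are exchangeable given $U$. The density of $\nu$ relative to the reference law is bounded, so all relative entropies below are finite. All expectations below are under $\nu$.

Put $\bar V=\mathbb E\widehat V_g(w(S))$. Taking the expected logarithm of the density gives
$$
\bar B_N(P)\le\bar V-\frac\kappa N\,D\big(\nu\,\|\,\Pi\otimes\rho_U^N\big).
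$$
For $0\le k<N$, let $\mu_k$ be the conditional law of $Z_{k+1}$ given $(U,Z_1,\dots,Z_k)$. Set
$$
d_k=\mathbb ED(\mu_k\|\rho_U),\qquad e_k=\bar V-I_f(P)-\kappa d_k .
$$
By the chain rule, the relative entropy above is at least $\sum_kd_k$. Therefore
$$
\bar B_N(P)-I_f(P)\le\frac1N\sum_{k=0}^{N-1}e_k. \tag{8}
$$

**Revealing the tasks.** Let $k\le N-2$. By exchangeability,
$$
\bar V=\mathbb E\big[u_g(A_{k+1},A'_{k+1})-v_g(A_{k+1},A'_{k+2})\big].
$$
Given $(U,Z_1,\dots,Z_k)$, both $Z_{k+1}$ and $Z_{k+2}$ have law $\mu_k$. Their conditional mutual information is
$$
\mathbb ED(\mu_{k+1}\|\mu_k)=d_{k+1}-d_k=(e_k-e_{k+1})/\kappa .
$$
In particular, the sequence $e_k$ is nonincreasing.

Replace the conditional joint law of $(Z_{k+1},Z_{k+2})$ by $\mu_k\otimes\mu_k$. By Pinsker's and Jensen's inequalities, this changes the expression for $\bar V$ by at most $b\min\{1,\sqrt{(d_{k+1}-d_k)/2}\}$.

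The new expression is the expected value of an $f$-critic at $\mu_k$, so it is at most $\mathbb EI_f(\mu_k)$. The $(X,Y)$-marginal of $\mu_k$ has mean $P$. Lemma A.5 therefore bounds $\mathbb EI_f(\mu_k)$ by $I_f(P)+\kappa d_k$. We conclude that
$$
e_k\le b\min\Big\{1,\sqrt{(e_k-e_{k+1})/(2\kappa)}\Big\}.
$$

**Solving the recursion.** We have $e_0\le b$. If $e_{k+1}>0$, then $e_k\ge e_{k+1}>0$, and
$$
\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{e_k-e_{k+1}}{e_k^2}\ge\frac{2\kappa}{b^2}.
$$
Hence $e_k\le b^2/(2\kappa k)$ for $1\le k<N$. Substituting into (8) proves (4). ∎

*Proof of Corollary 3.5.* Both convexity assumptions together make $f$ continuously differentiable on $(0,\infty)$. For each $g:\mathcal Z^2\to\mathbb Q_{>0}$ that equals $1$ outside a finite set, take the critic
$$
u_g=f'(g),\qquad v_g=gf'(g)-f(g).
$$
This family is countable, and we assign it fixed lengths with $\sum_g e^{-\ell(g)}\le1$. Letting $g$ approach the likelihood ratio of $P$ shows that $\sup_gV_g(P)=I_f(P)$. At cells with ratio zero, this uses $tf'(t)\to0$.

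At sample size $N$, keep the critics with $|u_g|,|v_g|\le CN^{1/4}$, where $C>0$ is large enough to keep $g\equiv1$. Apply Theorem 3.4 with $b=2CN^{1/4}$. Subtract from the payment the error terms on the right of (4) and the deviation term.

The subtracted constant tends to zero and does not affect (3). The result is a $(1-\delta)$ lower confidence bound, and its mean is at most $I_f(Q)$ at every law $Q$. Each critic is eventually kept, so the lower bound in (4) gives $\liminf_N\bar B_N(P)\ge I_f(P)$. Since $I_f$ is monotone, (1) follows. ∎

### A.6 Proof of Theorem 4.1

Put $\psi(t)=\kappa t\ln t-f(t)$, and define $I_\psi=\kappa I-I_f$. If $\psi$ is convex, then $I_\psi$ is monotone.

Conversely, suppose that $I_\psi$ is monotone, and fix $t>0$. For small $p$, take bits with $\Pr(X=1)=\Pr(Y=1)=p$ and $\Pr(X=Y=1)=tp^2$. Append to each report a sign that is uniform given $(X,Y)$. Let the signs have correlation $\alpha\in[0,1)$ when $X=Y=1$, and be independent otherwise. Deleting the signs lowers $I_\psi$ by
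$$
p^2\Big[\frac{\psi(t+\alpha t)+\psi(t-\alpha t)}2-\psi(t)\Big],
$$
which must be nonnegative. Thus $\psi$ is midpoint convex and continuous, and hence convex. This proves the formula for $\kappa(I_f)$.

Now suppose that $\gamma\circ I_{\rm TV}$ has finite price $\kappa$. Fix $s_1<1$, and choose $d$ with $1-1/d>s_1$. Let $Y$ be uniform on $d$ letters, and let $X$ be a copy of $Y$ erased with probability $\beta$. Then $I_{\rm TV}=(1-\beta)(1-1/d)$. Every value $s\in[0,s_1]$ occurs with $\beta\ge\beta_1$, for some fixed $\beta_1>0$.

The erased cells have likelihood ratio one. Append signs as before, with correlation $\alpha$ on these cells. This raises $I_{\rm TV}$ by $x=\beta\alpha/2$ and raises $I$ by at most $\beta\alpha^2$. Hence
$$
0\le\gamma(s+x)-\gamma(s)\le4\kappa x^2/\beta_1\qquad(0\le s\le s_1,\ 0\le x<\beta_1/2).
$$
Summing over arbitrarily fine partitions gives $\gamma(s_1)=\gamma(0)$. So $\gamma$ is constant. ∎

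### A.7 Proof of Theorem 4.2

Put $t_1=t_0e^{1/\kappa}=t_0+1/\kappa$, so that $t_0<1<t_1$. Define
$$
F(t)=\begin{cases}0,&t\le t_0,\\ \kappa\,\big(t\ln(t/t_0)-t+t_0\big),&t_0\le t\le t_1,\\ t-1,&t\ge t_1.\end{cases}
$$
This function is $C^1$. Its second derivative is $\kappa/t$ on $(t_0,t_1)$ and zero outside $[t_0,t_1]$. So $F$ and $\kappa t\ln t-F$ are convex. Since $0\le F'\le1$,
$$
0\le F(t)-(t-1)_+\le F(1)=\eta(\kappa).
$$

**(a)** The pair $(r,r)$ is an $F$-critic, and $I_F\le I_{\rm TV}+\eta(\kappa)$. Apply Theorem 3.4 with this one critic, $\ell(g)=0$ and $b=1$.

**(b)** Encode triples $(q,k,x)$, with $1\le k<q$ and $x\in\mathbb Z_q$, by strings whose length depends only on $(q,k)$. Let
$$
r\big((q,k,x),(q,k,y)\big)=\mathbf 1\{(y-x)\bmod q<k\},
$$
and let $r=0$ on all other pairs.

Put $p=\kappa(1-t_0)\in(0,1)$. For $k/q$ close to $p$, define a law on these reports by
$$
P_{q,k}(x,y)=\frac1{q^2}\Big(1+\frac{r-k/q}\kappa\Big).
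$$
Its marginals are uniform. As $k/q\to p$, its likelihood ratio, under the product of the marginals, converges in law to a variable $\tau$ of mean one. This variable equals $t_1$ with probability $p$ and $t_0$ otherwise. Therefore
$$
V_r(P_{q,k})\to\mathbb E(\tau-1)_+=\mathbb EF(\tau),\qquad I(P_{q,k})\to\mathbb E[\tau\ln\tau]>0 .
$$
On $[t_0,t_1]$, the function $F(t)-\kappa t\ln t$ is affine and equals $\eta(\kappa)$ at $t=1$. Thus $\mathbb EF(\tau)=\kappa\,\mathbb E[\tau\ln\tau]+\eta(\kappa)$.

Apply Lemma A.2 to $P_{q,k}$ with constant $A$. Letting $N\to\infty$ and then $\zeta\to0$ gives
$$
\liminf_NN\max_jG_N(c_j)\ge\frac{V_r(P_{q,k})-\eta(\kappa)}{I(P_{q,k})}\,\ln m .
$$
The right side tends to $\kappa\ln m$ as $k/q\to p$.

**(c)** Suppose that $\|B_N\|_\infty\le N^C$ for large $N$, with $C\ge0$. With $q=2$ and $k=1$, the classifier tests equality of two bits. Take fair bits that agree with probability $(1+\alpha)/2$, where $\alpha^2=5(C+1)\ln N/N$.

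For large $N$ we have $V_r=\alpha/2$ and $\Delta\le\alpha^2$, and we may take $\omega=3\alpha$. Apply Lemma A.2 with constant $A$ and $\zeta=\alpha^2$. Then $n=O(\ln N)$, and the error term is at most $3/N$. Hence
$$
\alpha/2-2\varepsilon_N\le n\varepsilon_N+3/N,
$$
which gives $\varepsilon_N=\Omega\big((N\ln N)^{-1/2}\big)$. ∎

### A.8 Proof of Proposition 5.1

Let $n=\lceil\log_2(8T)\rceil$ and $M=2^n$, and write $G=\sup_r\max_jG_N(c_j)$. All $o(1)$ terms refer to $d\to\infty$, with $N$ and $T$ fixed.

Draw a uniformly random function $\sigma:\{0,1\}^d\to\{0,1\}^d$. Let $r(x,y)=\mathbf 1\{x=\sigma(y)\}$ on $d$-bit strings, and let $r=0$ elsewhere. Let $P_\sigma$ be the law of $(\sigma(Y),Y)$ for uniform $Y$. Then $\mathbb E_\sigma V_r(P_\sigma)=1-o(1)$.

Let $R$ be the product law in which the first report consists of $M$ independent uniform $d$-bit fields and the second report is $Y$. Obtain $R_{\sigma,J}$ by replacing field $J$ with $\sigma(Y)$. Here $J$ is uniform and common to all tasks. A sequence of $n$ cuts turns $R_{\sigma,J}$ into $P_\sigma$, so
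$$
\mathbb E\bar B_N(R_{\sigma,J})\ge3/4-nG-o(1).
$$

We now couple the experiments under $R$ and $R_{\sigma,J}$. Draw $S\sim R^N$, a random function $\sigma_0$, and $J$ independently. With probability $1-o(1)$, all fields $X_i^k$ and all $Y_i$ are distinct. Obtain $\sigma_1$ from $\sigma_0$ by setting $\sigma_1(Y_i)=X_i^J$ for each $i$. Up to total variation $o(1)$, the pair $(S,\sigma_1)$ has the law of the experiment under $R_{\sigma,J}$.

Run the algorithm on $S$ with every query answered by zero. Its queries are independent of $\sigma_0$ and $J$. The probability that one of them has the form $(\sigma_0(y),y)$ is at most $T2^{-d}$. The probability that one has the form $(X_i^J,Y_i)$ is at most $T/M+o(1)$.

Outside these events, the runs with $\sigma_0$ and $\sigma_1$ coincide. Payments lie in $[-1,1]$, so
$$
\mathbb E\bar B_N(R_{\sigma,J})\le1/4+2T/M+o(1)\le1/2+o(1).
$$
Comparing the two bounds gives $nG\ge1/4$. ∎
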